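# Minimax rates for expectile function-on-scalar regression under outcome-dependent dropout

Claude

*Autonomous unpublished manuscript*

**Abstract:** Minimax rates for expectile function-on-scalar regression are known when each of $n$ subjects attends all $m$ visits. We determine how far these rates extend to outcome-dependent dropout. The coefficients lie in a Sobolev ball of order $r$, and the law of the trajectories is unspecified. The dropout hazard is an unknown bounded baseline plus an unknown multiple, at most $L$, of a known $[0,1]$-valued link of the current response, averaged over measurement error. Under random design, the minimax squared error has exact order

$$(nm)^{-2r/(2r+1)}+\frac1n+\frac{(L/4)^{2m}}{m\,(m!)^2},$$

and no nonadaptive schedule of $m$ visits does better. The complete-data rate is therefore recovered at a sharp threshold of $\frac{r}{2r+1}\log n/\log\log n$ visits. Hölder smoothness of order $s$ of the process driving the hazard divides this threshold by $1+s$ for error-free curves, but leaves it unchanged when measurement error is allowed. On an equally spaced fixed grid, dropout instead adds the term $m^{-2s}$. The upper bounds use a weighted penalized estimator and a covariance condition that identifies the hazard coefficient. The lower bounds are proved for a truncated linear link and hold even if the hazard is known.

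*Key words and phrases:* dropout, expectile regression, functional response, minimax lower bound, polynomial approximation, reproducing kernel Hilbert space.

## 1. Introduction

Functional data analysis regards the repeated measurements on a subject as samples from a curve. When the curves are to be explained by baseline covariates, a standard choice is the varying-coefficient model

$$y_i(t)=x_i^T\beta_0(t)+\varepsilon_i(t),\qquad t\in[0,1],\quad i=1,\dots,n,$$

where $x_i\in\mathbb R^p$ and each curve is measured at $m$ times. In expectile regression (Newey and Powell (1987)), $x_i^T\beta_0(t)$ is the conditional $\tau$-expectile of $y_i(t)$.

The theory for complete data is well developed. Cai and Yuan (2011) showed that a mean function of smoothness $r$ has minimax squared error of order

$$e_{n,m}=(nm)^{-2r/(2r+1)}+n^{-1}$$

under random design, and of order $m^{-2r}+n^{-1}$ under fixed design. Kalogridis and Van Aelst (2023) treated general location functionals, and Patilea and Saidi (2026) gave further optimality results for sparse designs. Liu, Tu, Bao, Jiang and Kong (hereafter Liu et al.) obtained both rates for expectile regression in a reproducing kernel Hilbert space (RKHS).

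In the breast cancer trial analyzed by Liu et al., however, patients leave through progression or death. The number of available scores falls from 713 at the first visit to 392 at the twelfth. The authors warn of the resulting bias, which their theorems do not cover.

Existing corrections need either more data or more structure. Inverse probability of censoring weighting (Robins and Rotnitzky (1992)) uses the history that drives the hazard. Zhang, Joffe and Small (2011) showed, for time-varying treatments, that related corrections can fail when this history is seen only at discrete times. Joint models (Wulfsohn and Tsiatis (1997)) specify the law of the trajectories. Aue, Hörmann and Ofner (2026) obtained minimax rates, up to logarithms, for a Gauss–Markov process whose sampling stops when the latest observation crosses a threshold. We know of no minimax rate for a hazard driven by the unobserved current value of a trajectory with unspecified law.

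In this paper, we find that rate for an additive hazard. Under random design, dropout adds a factorially small term, which we determine up to a constant factor. This produces a second phase transition, far below the familiar one at $m\asymp n^{1/(2r)}$. Under fixed design the added term is polynomial in $m$, and it does not decay at all without regularity of the trajectories.

Several of our tools come from elsewhere. The pairing of polynomial approximation with moment matching goes back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Its closest use to ours is by Davezies, D'Haultfœuille and Laage (2021), for partially identified effects in panel logit models. Estimating the exponential of an integral by products of values at random times is the idea of the Poisson estimator (Beskos et al. (2006)). Our estimator of the hazard coefficient is an instrumental-variable version of that of Lin and Ying (1994).

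Section 2 gives the model, the estimator and the rates. Section 3 illustrates the lower bound, and Section 4 concludes. All proofs are in the Supplementary Material that follows.

## 2. Methodology

### 2.1 Weighted penalized RKHS estimator

Fix $\tau\in(0,1)$ and an integer $r\ge1$. Write

$$\psi(u)=|\tau-1(u<0)|\,u,\qquad \rho(u)=u\psi(u),\qquad \tau_*=\min(\tau,1-\tau).$$

Let $\mathcal H=\mathcal W_2^r([0,1])$, with $\|f\|_{\mathcal H}^2=\|f\|_2^2+\|f^{(r)}\|_2^2$. For vector-valued functions, squared norms are summed over components.

The subjects are independent and identically distributed, and we usually omit the index $i$. A subject has a latent state $\omega$ in an arbitrary measurable space. The state determines $x$ and a measurable family $F_{\omega,t}$ of conditional laws for $y(t)$. The curves are *error-free* if every $F_{\omega,t}$ is a point mass.

Visits are scheduled at times $T_1,\dots,T_m$ independent of $\omega$. Under *random design* these are independent and uniform on $[0,1]$. Under *fixed design*, $T_j=t_j=(j-1)/(m-1)$.

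Let $g:\mathbb R\to[0,1]$ be a known measurable link, and put

$$Z(t)=\int g\,dF_{\omega,t},\qquad I(t)=\int_0^tZ(u)\,du.$$

Given $\omega$ and the schedule, the responses $Y_j\sim F_{\omega,T_j}$ and the dropout time $D$ are independent, and $D$ has hazard

$$a(t)+\theta Z(t),\qquad 0\le t\le1.$$

Both $a$ and $\theta$ are unknown. For error-free curves the hazard is $a(t)+\theta g(y(t))$. We set $D=\infty$ for a subject who completes the study. We observe $x$, the schedule, $D$, and those $Y_j$ with $T_j<D$. The target $\beta_0$ describes the responses in the absence of dropout.

Throughout, $n\ge4$ and $m\ge2$. We reserve $\lfloor n/4\rfloor$ pairs of subjects for estimating $\theta$, and number the remaining subjects $1,\dots,N$.

**Definition 1.** *Given $m_1\le m$, $\lambda>0$, and weights $W_{ij}\ge0$ that vanish at missed visits, let*

$$\tilde\beta=\arg\min_{\beta\in\mathcal H^p}\Big\{\frac1{Nm_1}\sum_{i=1}^N\sum_{j=1}^{m_1}W_{ij}\,\rho\big(Y_{ij}-x_i^T\beta(T_{ij})\big)+\lambda\|\beta\|_{\mathcal H}^2\Big\}.$$

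*The weighted estimator $\hat\beta$ is the $L^2$ projection of $\tilde\beta$ onto $\{\|\beta\|_2\le B\}$, with $B$ as in (A2) below.*

We take $m_1=m$ except in the proof of Theorem 5. Unit weights give the criterion of Liu et al.

### 2.2 Methods for numerical estimation

We describe the construction for random design. Its fixed-design counterpart is in Section S5.

For a reserved pair, mark the second subject with a star. Put $M(u)=g(Y_1)1(T_1<u)$ and

$$
\begin{aligned}
\Gamma_1&=\{M(D)-M^*(D)\}\,1(D<D^*),\\
\Gamma_2&=\{M(T_2)-M^*(T_2)\}\,g(Y_2)\,1(T_2<D\wedge D^*).
\end{aligned}
\tag{2.1}
$$

Both are observable. Let $\hat\theta$ be the smallest minimizer of $|\bar\Gamma_1-\vartheta\bar\Gamma_2|$ over $\vartheta\in[0,L]$, where bars denote averages over the pairs.

The ideal weight for a visit at time $t$ is $e^{\theta I(t)}$. The other $m-1$ visits give unbiased estimates of $I(t)^k$ for $k<m$, so we replace the exponential by a polynomial. Let $P_t(v)=\sum_{k<m}c_k(t)v^k$ interpolate $e^{\hat\theta v}$ at the Chebyshev points

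$$v_l=\frac t2\Big\{1+\cos\frac{(2l+1)\pi}{2m}\Big\},\qquad l=0,\dots,m-1.$$

Let $G_{jk}$ be the average of $\prod_{l\in A}g(Y_l)1(T_l<T_j)$ over the $k$-element subsets $A$ of $\{1,\dots,m\}\setminus\{j\}$, with $G_{j0}=1$. Define

$$W_j=1(T_j<D)\Big\{\sum_{k=0}^{m-1}c_k(T_j)G_{jk}\Big\}_+ .\tag{2.2}$$

This weight uses only responses recorded before $T_j$. The $G_{jk}$ are normalized elementary symmetric polynomials and take $O(m^2)$ operations per visit. The criterion remains convex, and the representer theorem makes its minimization finite-dimensional.

### 2.3 Optimal rate of convergence

Fix positive constants $B,\sigma_0,a_0,L,\kappa_0$. Let $\mathcal P$ be the class of models satisfying the following assumptions.

(A1) The covariate $x$ has a fixed bounded distribution, its first coordinate is one, and $E(xx^T)$ is nonsingular.

(A2) $\|\beta_0\|_{\mathcal H}\le B$. For every $t$, $E\{\psi(\varepsilon(t))\mid x\}=0$ and $E\varepsilon(t)^2\le\sigma_0^2$.

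(A3) $0\le a(t)\le a_0$ and $0\le\theta\le L$.

(A4) $\kappa:=\int_0^1P(D>u)^2\,\mathrm{Cov}\{I(u),Z(u)\mid D>u\}\,du\ge\kappa_0$.

Condition (A4) says that past risk predicts current risk among those still on study. It is used only to estimate $\theta$, and can be dropped if $\theta$ is known.

For the lower bounds we also need a link that makes dropout informative, and a class that is not too narrow.

(A5) $g(y)=\min[1,\max\{0,(1-y)/2\}]$, $\sigma_0\ge3/\tau_*$ and $\kappa_0\le e^{-2L}/256$.

For a class $\mathcal Q$, define

$$\mathcal R(\mathcal Q)=\inf_{\hat\beta}\sup_{\mathcal Q}E\|\hat\beta-\beta_0\|_2^2,\qquad\text{and let}\qquad \Delta_m^2=\frac{(L/4)^{2m}}{m\,(m!)^2}.$$

The positive constants $c,C$ depend only on $\tau$ and the quantities defining the class, never on $n$ or $m$.

**Theorem 1.** *Assume (A5). Under random design, and under any other schedule of $m$ visits per subject chosen independently of the subjects,*

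$$\mathcal R(\mathcal P)\ge c\,(e_{n,m}+\Delta_m^2).$$

*This remains true if it is known that $a=0$ and $\theta=L$.*

**Theorem 2.** *Under random design and for any link $g$, the estimator with weights (2.2) and $\lambda=(nm)^{-2r/(2r+1)}$ satisfies*

$$\sup_{\mathcal P}E\|\hat\beta-\beta_0\|_2^2\le C\,(e_{n,m}+\Delta_m^2).$$

The two bounds agree, including the base $L/4$ and the factor $1/m$. That factor appears because the bias bound at time $t$ is proportional to $t^m$, so it concentrates in a final window of length about $1/m$.

Under fixed design, the behavior of $Z$ between visits matters. For $s,H>0$ and $q=\lceil s\rceil$, let $\mathcal P_s$ consist of the models in $\mathcal P$ for which, almost surely, $Z$ has $q-1$ derivatives and

$$|Z^{(q-1)}(u)-Z^{(q-1)}(v)|\le H|u-v|^{s-q+1}\qquad\text{for all }u,v.\tag{2.3}$$

This condition concerns $Z$ only. The response may be rough.

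**Theorem 3.** *Assume (A5). Under fixed design, even if it is known that $a=0$ and $\theta=L$,*

$$\mathcal R(\mathcal P)\ge c\qquad\text{and}\qquad\mathcal R(\mathcal P_s)\ge c\,(m^{-2r}+n^{-1}+m^{-2s}).$$

**Theorem 4.** *Under fixed design and for any link $g$, the estimator with weights (S.8) and $\lambda=m^{-2r}$ satisfies*

$$\sup_{\mathcal P_s}E\|\hat\beta-\beta_0\|_2^2\le C\,(m^{-2r}+n^{-1}+m^{-2s}).$$

With complete data, both designs reach the rate $1/n$ at $m\asymp n^{1/(2r)}$. With dropout, random design still does so, whereas fixed design needs $m\gtrsim n^{1/\{2\min(r,s)\}}$.

Whether smoothness of $Z$ changes the leading exponent under random design depends on measurement error. Let $\mathcal P_s^0$ be the error-free models in $\mathcal P_s$.

**Theorem 5.** *Assume (A5) and random design. Put $\varsigma=1$ if $\mathcal Q=\mathcal P_s$, and $\varsigma=1+s$ if $\mathcal Q=\mathcal P_s^0$. For every $\epsilon\in(0,1)$, with constants that also depend on $\epsilon$,*

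$$c\,\{e_{n,m}+m^{-2(\varsigma+\epsilon)m}\}\le\mathcal R(\mathcal Q)\le C\,\{e_{n,m}+m^{-2(\varsigma-\epsilon)m}\}.$$

**Corollary 1.** *Assume (A5) and random design. Let $n\to\infty$ with $m\log\log n/\log n\to\gamma\in[0,\infty]$. Put*

$$\gamma_0=\frac r{2r+1}\ \text{ for }\mathcal P\text{ and }\mathcal P_s,\qquad \gamma_0=\frac r{(2r+1)(1+s)}\ \text{ for }\mathcal P_s^0 .$$

*For each class, $\mathcal R\asymp e_{n,m}$ if $\gamma>\gamma_0$, and $\mathcal R/e_{n,m}\to\infty$ if $\gamma<\gamma_0$.*

## 3. Numerical Illustration

We evaluate the construction behind Theorem 1 for $L=2$ and $m=2$. On $[0,3/4]$, a subject has constant risk $Z=z$. The values $z=0,1/2,1$ have probabilities $1/4,1/2,1/4$, and a visit reveals a Bernoulli$(z)$ variable. After time $3/4$, the response is shifted by a bump multiplied by a latent sign $\xi$. Consider the two models in which $E(\xi\mid z)$ takes the values

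$$\pm(e^{-3/2},\,-e^{-3/4},\,1).$$

Multiplying by the probabilities of $z$ and by the survival probabilities $e^{-3z/2}$ gives a multiple of $(1,-2,1)$. This vector annihilates every linear function of $z$. A subject who reveals $\xi$ has at most one early visit, whose likelihood is linear in $z$. The two models therefore generate the same data, although

$$E\xi=\pm(1-e^{-3/4})^2/4\approx\pm0.070.$$

With $m=3$ and $m=4$, the same construction gives $|E\xi|\approx0.011$ and $0.0013$. On a fixed grid, the variation in $z$ can be hidden between the visits, and without (2.3) the gap does not decay.

## 4. Conclusion

We have determined the cost of dropout in expectile function-on-scalar regression under an additive hazard with known link. Random visit times preserve the complete-data rate once $m$ exceeds an explicit multiple of $\log n/\log\log n$. A fixed grid pays a polynomial price governed by the smoothness of individual risk trajectories, however smooth the coefficients are.

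Theorems 1–4 are sharp up to constants, while Theorem 5 determines only the leading exponent of the dropout term. We have not treated an unknown link, or visit times that depend on the responses.

## Supplementary Material

### S1. Two lemmas for the lower bounds

Fix a nonzero $C^\infty$ function $\Phi:\mathbb R\to[0,1]$ supported in $(0,1)$. In all lower-bound models, $a=0$, $\theta=L$, and $x$ is independent of everything else. Only the intercept is nonzero, and we identify $\beta_0$ with it. If two models with coefficients $\pm f$ generate the same data, the minimax risk is at least $\|f\|_2^2$ by the parallelogram law.

The responses have the form $y(t)=V(t)+\eta(t)$. For each $t$, the variable $V(t)$ takes the values $v(1-\tau)$ and $-v\tau$ with probability $1/2$ each. It is independent of $\eta(t)$, and $|\eta(t)|\le v\tau_*/2$. Then $y(t)-E\eta(t)$ lies in the same closed half-line as $V(t)$, so

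$$E\psi\{y(t)-E\eta(t)\}=\tfrac12\tau v(1-\tau)-\tfrac12(1-\tau)v\tau=0.$$

Hence

$$\beta_0(t)=E\eta(t).\tag{S.1}$$

Until Section S6 we take $v=2/\tau_*$. Then $|\eta|\le1$, $g(y)=1(V<0)$, and $|\varepsilon|\le v+2\le\sigma_0$.

To check (A4), take an independent starred copy and put $R(u)=1(D\wedge D^*>u)$. Then

$$\kappa=\frac12\int_0^1E\{R\,(I-I^*)(Z-Z^*)\}\,du=\int_0^1E\{R\,(I-I^*)Z\}\,du.\tag{S.2}$$

In the lower-bound models, $E\{R(u)\mid\omega,\omega^*\}\ge e^{-2L}$.

**Lemma 1.** *Assume (A5). For every schedule in Theorem 1, $\mathcal R(\mathcal P_s)\ge ce_{n,m}$. Under random design, $\mathcal R(\mathcal P_s^0)\ge ce_{n,m}$. Under fixed design, $\mathcal R(\mathcal P_s)\ge cm^{-2r}$.*

*Proof.* Draw $V$ once per subject. Then $Z\equiv1(V<0)$ satisfies (2.3), and (S.2) gives $\kappa\ge e^{-2L}/8$. Below, $c_1>0$ is a small constant.

First let $\eta$ be a sign drawn once per subject, with mean $\pm c_1n^{-1/2}$. These models are error-free, and the Kullback–Leibler divergence between their data laws is at most $Cc_1^2$. Le Cam's two-point bound gives $c/n$.

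Next let $\eta$ be a sign drawn afresh at each visit, with mean

$$f_\sigma(t)=c_1J^{-r}\sum_{l=0}^{J-1}\sigma_l\Phi(Jt-l),\qquad J=\lceil(nm)^{1/(2r+1)}\rceil,\quad\sigma\in\{-1,1\}^J.$$

Then $\|f_\sigma\|_{\mathcal H}\le B$ and $|f_\sigma|\le1/2$. At least half of the cells $(l/J,(l+1)/J)$ receive an expected number of scheduled visits at most $2nm/J$. Changing $\sigma_l$ in such a cell gives divergence at most $Cc_1^2J^{-2r}nm/J\le Cc_1^2$. Assouad's lemma (Tsybakov (2009), Theorem 2.12), applied to these cells, gives $cJ\cdot J^{-2r-1}$, as required.

To make this family error-free, divide $[0,1]$ into $K$ equal intervals and include in $\omega$ an independent uniform variable on $[-1,1]$ for each. Set $\eta(t)=1$ if the variable for the interval containing $t$ is at most $f_\sigma(t)$, and $\eta(t)=-1$ otherwise. The coefficient is unchanged. The conditional data law is also unchanged unless a subject has two visits in one interval. Under random design this has probability at most $nm^2/K$. Estimators may be restricted to the $L^2$ ball of radius $B$, so the loss is bounded, and we let $K\to\infty$.

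Under fixed design, take the nonrandom functions $\eta(t)=\pm c_1m^{-r}\sum_{l=0}^{m-2}\Phi((m-1)t-l)$. They vanish on the grid, have $\mathcal H$-norm at most $B$, and have squared $L^2$ norm at least $cm^{-2r}$. ∎

**Lemma 2.** *Assume (A5). Let $d\ge1$ be an integer, $t_0\in[1/2,1)$ and $c_1\in(0,1]$. Let $b\in\mathcal H$ vanish on $[0,t_0]$, with $|b|\le1$. Let $\chi$ be measurable and vanish on $(t_0,1]$, and suppose that either*

*(i) $0\le\chi\le1$ and $\int\chi\ge1/2$, or*

*(ii) $0\le\chi\le1/4$.*

*Suppose that a subject with a scheduled visit after $t_0$ has at most $d-1$ scheduled visits in $\{\chi>0\}$. Put $\ell=L\int\chi$. Then there are two models with the same data law and with coefficients $\pm\delta b$, where*

$$2c_1e^{-L}\frac{(\ell/4)^d}{d!}\le\delta\le2c_1\frac{(\ell/4)^d}{d!}.$$

*They belong to $\mathcal P$ if $\delta\|b\|_{\mathcal H}\le B$, and to $\mathcal P_s$ if in addition $\chi$ satisfies (2.3).*

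*Proof.* For $k=0,\dots,d$, let $u_k=-\frac12\cos(k\pi/d)$. Let $\pi_0=\pi_d=1/(2d)$, and let $\pi_k=1/d$ otherwise. Define

$$\Lambda(f)=\sum_{k=0}^d\pi_k(-1)^{d-k}f(u_k).$$

Let $C_l$ be the Chebyshev polynomial of degree $l$. Discrete orthogonality of the cosines gives $\Lambda\{C_l(2\,\cdot)\}=0$ for $l<d$, and $\Lambda\{C_d(2\,\cdot)\}=1$. Thus $\Lambda$ annihilates polynomials of degree below $d$. The leading coefficient of $C_d(2u)$ is $2^{2d-1}$, so $\Lambda$ is $2^{1-2d}$ times the divided difference at $u_0,\dots,u_d$. For smooth $f$ it follows that

$$\Lambda(f)=2^{1-2d}f^{(d)}(u)/d!\quad\text{for some }u\in[-1/2,1/2].\tag{S.3}$$

*The models.* The latent state contains a variable $U$ and two signs $\xi,\zeta$. The sign $\zeta$ is fair and independent of $(U,\xi)$, and

$$P(U=u_k)=\pi_k,\qquad E_\pm(\xi\mid U=u_k)=\pm c_1(-1)^{d-k}e^{\ell(u_k-1/2)}.$$

Put $\chi_0=0$ in case (i) and $\chi_0=1/4$ in case (ii). Set

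$$Z(t)=\tfrac12+\chi_0\zeta+U\chi(t)\in[0,1],\qquad\eta(t)=\xi b(t).$$

Given the state, $V$ is drawn afresh at each visit and is negative with probability $Z(t)$.

By symmetry, $EZ(t)=1/2$. For $t\le t_0$ we have $\eta(t)=0$, and for $t>t_0$ the conditional law of $V(t)$ depends on $\zeta$ alone. So $V(t)$ and $\eta(t)$ are independent, and (S.1) gives $\beta_0=\pm\delta b$ with $\delta=c_1\Lambda(e^{\ell(\cdot-1/2)})$. The bounds on $\delta$ follow from (S.3).

*Condition (A4).* In case (i), $\mathrm{Var}(U)\ge1/8$, and (S.2) gives

$$\kappa\ge\tfrac12e^{-2L}\,\mathrm{Var}(U)\Big(\int\chi\Big)^2\ge e^{-2L}/64.$$

In case (ii), $Z-Z^*$ never changes sign, and $|Z-Z^*|\ge1/4$ when $\zeta\ne\zeta^*$. Hence $\kappa\ge e^{-2L}/128$.

*Equality of the data laws.* Condition on $x$, $\zeta$ and the schedule. Consider the likelihood, given $(U,\xi)$, of a value of $D$ and the recorded responses. If no response is recorded after $t_0$, this likelihood does not involve $\xi$, and $U$ has the same law in both models.

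Otherwise $D>t_0$, and the likelihood has the form

$$e^{-\ell U}Q(U)f(\xi).$$

The exponential comes from survival to $t_0$. Each visit in $\{\chi>0\}$ contributes one affine factor to $Q$, so $Q$ is a polynomial of degree below $d$. After averaging over $(U,\xi)$, the difference between the two models is

$$c_1e^{-\ell/2}\{f(1)-f(-1)\}\Lambda(Q)=0.\qquad∎$$

### S2. Proof of Theorem 1

Lemma 1 gives the term $e_{n,m}$. For the remaining term, apply Lemma 2(i) with

$$d=m,\qquad t_0=1-\frac1{2m},\qquad\chi=1_{[0,t_0]},\qquad b(t)=\Phi(2m(t-t_0)).$$

Every schedule of $m$ visits satisfies its hypothesis. We have $\delta\|b\|_{\mathcal H}\le Cc_1m^r(L/4)^m/m!$, which is at most $B$ for all $m$ if $c_1$ is a small constant. Since $\ell=Lt_0$, $t_0^m\ge1/2$ and $\|b\|_2^2=\|\Phi\|_2^2/(2m)$, the risk is at least $\delta^2\|b\|_2^2\ge c\Delta_m^2$. ∎

### S3. Proof of Theorem 2

**Lemma 3.** *Under random design, $E(\hat\theta-\theta)^2\le C/n$ uniformly over $\mathcal P$.*

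*Proof.* Let $\bar M(u)=E\{M(u)\mid\omega\}$. Given both latent states, $D$ is independent of $D^*$ and the visits, and has density $\{a(u)+\theta Z(u)\}P(D>u\mid\omega)$ on $[0,1]$. Therefore

$$E\Gamma_1=\int_0^1E\{R(\bar M-\bar M^*)(a+\theta Z)\}\,du=\theta\int_0^1E\{R(\bar M-\bar M^*)Z\}\,du,\tag{S.4}$$

where the term containing $a$ vanishes by exchangeability. Here $\bar M=I$, so (S.2) gives $E\Gamma_1=\theta\kappa$. Conditioning on the states and on $T_2$ likewise gives $E\Gamma_2=\kappa$.

The definition of $\hat\theta$ implies $|\hat\theta-\theta||\bar\Gamma_2|\le2|\bar\Gamma_1-\theta\bar\Gamma_2|$. Hence

$$|E\Gamma_2|\,|\hat\theta-\theta|\le2|\bar\Gamma_1-\theta\bar\Gamma_2|+L|\bar\Gamma_2-E\Gamma_2|.\tag{S.5}$$

Both $\Gamma_1$ and $\Gamma_2$ are bounded. Squaring and taking expectations proves the claim. ∎

We now condition on the reserved subjects. For any other subject, write $O_j=(T_j,Y_j)$, whether or not $Y_j$ is recorded, and put $\Xi=(\omega,D,O_{m_1+1},\dots,O_m)$. Let $O_{-j}$ collect the $O_l$ with $l\le m_1$ and $l\ne j$.

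**Lemma 4.** *Under random design and (A1)–(A2), suppose that $W_j=w(\Xi;O_j;O_{-j})$, where $w$ is symmetric in the elements of $O_{-j}$. Assume the following.*

*(W1) $c1_{\mathcal E}\le W_j\le C$, for an event $\mathcal E$ determined by $\Xi$ with $P(\mathcal E\mid\omega)\ge c$.*

*(W2) Changing one element of $O_{-j}$ changes $w$ by at most $C/m_1$.*

*(W3) $|E(W_j\mid\omega,T_j=t,Y_j)-\mu(t)|\le\varrho(t)$ for nonrandom functions $\mu$ and $\varrho$.*

*Then, for $\lambda=(nm_1)^{-2r/(2r+1)}$,*

$$E\|\hat\beta-\beta_0\|_2^2\le C(e_{n,m_1}+\|\varrho\|_2^2).$$

*Proof.* Put $\psi_{ij}=\psi(Y_{ij}-x_i^T\beta_0(T_{ij}))$ and $\|h\|_\lambda^2=\|h\|_2^2+\lambda\|h\|_{\mathcal H}^2$. Define

$$S(h)=\frac1{Nm_1}\sum_{i,j}W_{ij}\psi_{ij}x_i^Th(T_{ij}),\qquad Q(h)=\frac1{Nm_1}\sum_{i,j}W_{ij}\{x_i^Th(T_{ij})\}^2.$$

The loss satisfies $\rho(u-z)\ge\rho(u)-2\psi(u)z+\tau_*z^2$. Comparing the criterion at $\tilde\beta$ and $\beta_0$ gives, for $h=\tilde\beta-\beta_0$,

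$$\tau_*\{Q(h)+\lambda\|h\|_{\mathcal H}^2\}\le2S(h)+2\lambda B\|h\|_{\mathcal H}.\tag{S.6}$$

*Step 1: the quadratic form.* By (W1), $Q\ge c\tilde Q$, where $\tilde Q$ uses the weights $1_{\mathcal E_i}$. Given $\Xi_1,\dots,\Xi_N$, the summands of $\tilde Q$ are independent, and its conditional mean is

$$h\mapsto\int_0^1 h^T\hat\Sigma h,\qquad\hat\Sigma=N^{-1}\sum_i1_{\mathcal E_i}x_ix_i^T.$$

By (A1), (W1) and Hoeffding's inequality, the smallest eigenvalue of $\hat\Sigma$ is at least some constant $2c_0\in(0,1]$, except with probability $Ce^{-cn}$.

The interpolation inequality $\|h\|_\infty\le C\|h\|_2^{1-1/(2r)}\|h\|_{\mathcal H}^{1/(2r)}$ gives $\|h\|_\infty^2\le C\lambda^{-1/(2r)}\|h\|_\lambda^2$. So each summand is a form of rank at most one on $(\mathcal H^p,\|\cdot\|_\lambda)$, with Hilbert–Schmidt norm at most $C\lambda^{-1/(2r)}$.

By Pinelis (1994, Theorem 3.5), the average of $k$ independent centered Hilbert-space variables of norm at most $b$ has norm exceeding $u$ with probability at most $2\exp\{-ku^2/(2b^2)\}$. Consequently $\tilde Q(h)\ge2c_0\|h\|_2^2-c_0\|h\|_\lambda^2$ for all $h$, except with probability at most

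$$Ce^{-cn}+2\exp\{-c(nm_1)^{(2r-1)/(2r+1)}\}\le Ce_{n,m_1}.$$

Outside this event, $Q(h)+\lambda\|h\|_{\mathcal H}^2\ge c\|h\|_\lambda^2$. Let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_\lambda$. Projection does not increase the error, and the loss of $\hat\beta$ is at most $4B^2$. Thus (S.6) gives

$$E\|\hat\beta-\beta_0\|_2^2\le C(E\|S\|_*^2+e_{n,m_1}).$$

*Step 2: the mean of $S$.* We have $ES(h)=\int z^Th$, where $z(t)=E(W_1\psi_1x\mid T_1=t)$. By (A2), $E\{\mu(t)\psi_1x\mid T_1=t\}=0$. Hence (W3) gives $|z(t)|\le C\varrho(t)$, and $\|ES\|_*\le C\|\varrho\|_2$.

*Step 3: the variance of $S$.* Let $\phi_k$ be the $L^2$-orthonormal eigenfunctions of the kernel of $\mathcal H$, with eigenvalues $\nu_k\asymp k^{-2r}$. Put $\gamma_k=\nu_k/(\nu_k+\lambda)$, so that $\gamma_k\le1$ and $\sum_k\gamma_k\le C\lambda^{-1/(2r)}$. Independence of the subjects and boundedness of $x$ give

$$E\|S-ES\|_*^2\le\frac CN\sum_k\gamma_kE\Big\{\frac1{m_1}\sum_{j=1}^{m_1}W_j\psi_j\phi_k(T_j)\Big\}^2.$$

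Since $E\{\psi_j^2\phi_k(T_j)^2\}\le\sigma_0^2$, the diagonal terms of each square contribute at most $C/m_1$.

For the off-diagonal terms, it suffices to consider the indices 1 and 2. Fix a point $o\in[0,1]\times\mathbb R$. Obtain $W_1^\circ$ from $W_1$ by replacing $O_2$ with $o$, and $W_2^\circ$ from $W_2$ by replacing $O_1$ with $o$. By (W1), (W2) and the Cauchy–Schwarz inequality, this changes $E\{W_1W_2\psi_1\psi_2\phi_k(T_1)\phi_k(T_2)\}$ by at most $C/m_1$.

Given $\mathcal F=\sigma(\Xi,O_3,\dots,O_{m_1})$, the variables $W_j^\circ\psi_j\phi_k(T_j)$, $j=1,2$, are independent and identically distributed. Their conditional mean is $\int f\phi_k$, where $f(t)=E(W_1^\circ\psi_1\mid\mathcal F,T_1=t)$. Bessel's inequality gives

$$\sum_k\gamma_kE\Big(\int f\phi_k\Big)^2\le E\|f\|_2^2\le C.$$

Altogether, $E\|S-ES\|_*^2\le Cn^{-1}\{1+\lambda^{-1/(2r)}/m_1\}\le Ce_{n,m_1}$. ∎

*Proof of Theorem 2.* We verify (W1)–(W3) for (2.2). Let $f(v)=e^{\hat\theta v}-\sum_{k<m}(\hat\theta v)^k/k!$. For $k<m$ and $v\in[0,1]$, we have $|f^{(k)}(v)|\le e^LL^m/(m-k)!$. The interpolant of $f$ has Newton form

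$$\sum_{k<m}f[v_0,\dots,v_k]\prod_{l<k}(v-v_l),$$

and the absolute values of the coefficients of the $k$th product sum to at most $2^k$. Therefore

$$\sum_{k<m}\Big|c_k(t)-\frac{\hat\theta^k}{k!}\Big|\le\sum_{k<m}\frac{2^ke^LL^m}{k!\,(m-k)!}\le\frac{e^L(3L)^m}{m!}.\tag{S.7}$$

We may assume that the right side is at most $1/2$. For the finitely many other values of $m$, $\Delta_m\ge c$ and the theorem is trivial.

Since $G_{j0}=1$ and $0\le G_{jk}\le1$, the sum in (2.2) lies in $[1/2,e^L+1/2]$. So the positive part is inactive, and (W1) holds with $\mathcal E=\{D>1\}$. Changing one other visit changes $G_{jk}$ by at most $k/(m-1)$, and (S.7) gives $\sum_kk|c_k(t)|\le C$. This proves (W2).

Given $\omega$, the variables $g(Y_l)1(T_l<t)$ are independent with mean $I(t)\in[0,t]$. With $\mu(t)=\exp(-\int_0^ta)$, it follows that

$$E(W_j\mid\omega,T_j=t,Y_j)=\mu(t)e^{-\theta I(t)}P_t(I(t)).$$

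On $[0,t]$, the Chebyshev points satisfy $|\prod_l(v-v_l)|\le2(t/4)^m$. The interpolation remainder formula then gives (W3) with

$$\varrho(t)=2e^L\frac{(Lt/4)^m}{m!}+e^L|\hat\theta-\theta|.$$

Thus $\|\varrho\|_2^2\le C\{\Delta_m^2+(\hat\theta-\theta)^2\}$, and Lemmas 3 and 4 finish the proof. ∎

### S4. Proof of Theorem 3

Lemma 1 gives $m^{-2r}+n^{-1}$. Apply Lemma 2(ii) with $d=1$, $t_0=1/2$, $b(t)=\Phi(2t-1)$ and

$$\chi(t)=c_2m^{-s}\sum_{l=0}^{m-2}\Phi(2(m-1)t-l).$$

This function vanishes on the grid and satisfies (2.3) for a small constant $c_2$. Since $\ell\asymp m^{-s}$, a small constant $c_1$ gives $\mathcal R(\mathcal P_s)\ge cm^{-2s}$. Omitting the factor $m^{-s}$ gives $\mathcal R(\mathcal P)\ge c$. ∎

### S5. Proof of Theorem 4

We need a standard fact on positive quadrature. For a nonempty finite set $X\subset[0,1]$, let $h_X=\sup_t\mathrm{dist}(t,X)$.

**Lemma 5.** *There is a probability measure $\mu_X$ on $X$ such that $|\int Z\,d\mu_X-\int_0^1Z|\le Ch_X^s$ for every $Z:[0,1]\to[0,1]$ satisfying (2.3).*

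*Proof.* Consider the polynomials $P$ of degree below $q$ with $\int_0^1P=0$ and $\|P\|_\infty=1$. By compactness, $\max P\ge c$ and $\|P'\|_\infty\le C$. So there is $h_0\in(0,1]$ such that each of them is positive somewhere on any $h_0$-net. By the separation theorem, every finite $h_0$-net carries a probability measure that integrates polynomials of degree below $q$ exactly.

If $h_X>h_0/2$, any $\mu_X$ will do. Otherwise, divide $[0,1]$ into $\lfloor h_0/(2h_X)\rfloor$ equal closed blocks. The points of $X$ in a block form an $h_0$-net after rescaling. Average the resulting rules over the blocks. The blocks have length at most $4h_X/h_0$, so Taylor's theorem gives the bound. ∎

*The hazard coefficient.* For $u\in(t_j,t_{j+1}]$ with $j>q$, let $M(u)=m^{-1}\sum_{l\le j-q}g(Y_l)$. Let $\hat Z(u)$ be the value at $u$ of the polynomial of degree below $q$ through the points $(t_l,g(Y_l))$, $j-q<l\le j$. For other $u$, set both to zero. Define $\Gamma_1$ by (2.1) with this $M$, put

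$$\Gamma_2=\int_0^1R(u)\{M(u)-M^*(u)\}\hat Z(u)\,du,$$

and define $\hat\theta$ as before. Both statistics are observable and bounded.

Identity (S.4) gives $E\Gamma_1=\theta\kappa_m$, where $\kappa_m=\int E\{R(\bar M-\bar M^*)Z\}\,du$. A $[0,1]$-valued function satisfying (2.3) is Hölder of order $\min(s,1)$, with a uniform constant. So $\bar M=I+O(m^{-\min(s,1)})$, and $\kappa_m=\kappa+O(m^{-\min(s,1)})$.

The statistics $M(u)$ and $\hat Z(u)$ use disjoint visits, and $E\{\hat Z(u)\mid\omega\}=Z(u)+O(m^{-s})$ when $j>q$. Hence $E\Gamma_2=\kappa_m+O(m^{-s})$. For large $m$, (S.5) yields

$$E(\hat\theta-\theta)^2\le C(n^{-1}+m^{-2s}).$$

For bounded $m$ this is trivial.

*The weights.* Fix $j$ and $1\le k<m$. Distribute the grid points other than $t_j$ cyclically, in increasing order, into $k$ sets $X_1,\dots,X_k$. Each satisfies $h_{X_l}\le4k/m$. Let $\hat I_{jkl}\in[0,1]$ be the $\mu_{X_l}$-average of the values $g(Y_u)$, $t_u\in X_l$. Define

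$$W_j=1(D>1)\sum_{k=0}^{m-1}\frac{\hat\theta^k}{k!}\prod_{l=1}^k\hat I_{jkl}.\tag{S.8}$$

Then $1(D>1)\le W_j\le e^L$. Given $\omega$, the factors in each product are independent of one another and of $(Y_j,D)$. By Lemma 5, the product has conditional mean $I(1)^k+O\{k(k/m)^s\}$. Since $\sum_kL^kk^{1+s}/k!<\infty$ and $\sum_{k\ge m}L^k/k!\le Cm^{-s}$,

$$\Big|E(W_j\mid\omega,Y_j,\hat\theta)-e^{-\int_0^1a}\Big|\le C(m^{-s}+|\hat\theta-\theta|).$$

By (A2), the vectors $S_j=N^{-1}\sum_iW_{ij}\psi_{ij}x_i$ therefore satisfy $E|S_j|^2\le C(n^{-1}+m^{-2s})$.

*The risk.* Put $\|h\|_m^2=m^{-1}\sum_j|h(t_j)|^2$. The bound on $\hat\Sigma$ in Lemma 4 gives $Q(h)\ge c\|h\|_m^2$ for all $h$, except with probability $Ce^{-cn}$. Outside this event, (S.6) and the Cauchy–Schwarz inequality give, for $h=\tilde\beta-\beta_0$,

$$\|h\|_m^2+\lambda\|h\|_{\mathcal H}^2\le C\Big(\frac1m\sum_j|S_j|^2+\lambda\Big).$$

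Piecewise Lagrange interpolation gives the standard sampling inequality $\|h\|_2^2\le C(\|h\|_m^2+m^{-2r}\|h\|_{\mathcal H}^2)$. Since $\lambda=m^{-2r}$ and the loss is bounded, the theorem follows. ∎

### S6. Proofs of Theorem 5 and Corollary 1

Lemma 1 gives the lower bound $ce_{n,m}$ for both classes.

*The class $\mathcal P_s$.* The upper bound follows from Theorem 2 and Stirling's formula. For the lower bound, apply Lemma 2(ii) with $d=m$, $t_0=1/2$, $\chi(t)=c_2\Phi(2t)$, $b(t)=\Phi(2t-1)$, and small constants $c_1,c_2$. Now $\ell>0$ does not depend on $m$, so the risk is at least

$$c\{(\ell/4)^m/m!\}^2\ge c\,m^{-2(1+\epsilon)m}.$$

*Lower bound for $\mathcal P_s^0$.* Take $v=1/2$ in Section S1 and draw $V$ once per subject. Let $k=m+1$, and let $\sigma_0,\dots,\sigma_{k-1}$ be independent fair signs. Put

$$\eta(t)=c_2k^{-s}\sum_{l=0}^{k-1}\sigma_l\Phi(2kt-l)+c_2\,\xi\,\Phi(2t-1),\qquad w=\frac{Lc_2}{4}\,k^{-1-s}\int\Phi .$$

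Here $\xi$ is a sign, $(\sigma,\xi)$ is independent of $V$, and

$$E_\pm(\xi\mid\sigma)=\pm c_1\prod_l\sigma_le^{-w\sigma_l-w}.$$

For $c_2\le\tau_*/4$ we have $|y|\le1$, so $Z=(1-y)/2$. The curves are error-free, and (2.3) holds for small $c_2$.

If $V\ne V^*$, then $Z-Z^*$ has constant sign and modulus at least $1/4-c_2$. Otherwise its modulus is at most $c_2$. Thus (S.2) gives

$$\kappa\ge\{e^{-2L}(1/4-c_2)^2-c_2^2\}/8\ge\kappa_0$$

for small $c_2$. By (S.1), $\beta_0(t)=c_2\Phi(2t-1)E_\pm\xi$, which has $\mathcal H$-norm at most $B$ for small $c_1$. Since $kw\le L$,

$$|E_\pm\xi|=c_1(e^{-w}\sinh w)^k\ge c_1e^{-L}w^k\ge c\,m^{-(1+s+\epsilon)m}.$$

It remains to show that the data laws agree. Condition on $x$, $V$ and the schedule. If $D\le1/2$, the likelihood does not involve $\xi$. If $D>1/2$, it equals the survival factor $\prod_le^{w\sigma_l}$ times a function of $\xi$ and of those $\sigma_l$ whose bumps contain a visit. In the difference between the two models, the survival factor cancels $\prod_le^{-w\sigma_l}$ and leaves $\prod_l\sigma_l$. Since $k>m$, some bump contains no visit, and summing over its sign gives zero.

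*Upper bound for $\mathcal P_s^0$.* Fix $\alpha\in(0,1/3)$. We may assume that $m$ is large. Use the first $m_1=\lceil\alpha m\rceil$ visits in Definition 1, the next $m_1$ for a pilot fit, and the last $d=m-2m_1$ for a correction. These groups refer to the labels $j$, not to chronological order.

Divide $[0,1]$ into $K=\lfloor m^{1-\alpha}\rfloor$ equal blocks, and each block into $2q$ equal cells. Let $\mathcal G$ be the event that every cell contains a pilot time. For large $m$,

$$P(\mathcal G^c)\le2qK\exp\{-m_1/(2qK)\}\le1/2.$$

On $\mathcal G$, interpolate the exact values $g(Y_l)=Z(T_l)$ in each block by a polynomial of degree below $q$, using the earliest pilot time in each odd-numbered cell. These $q$ nodes are separated by at least one cell length, so the Lagrange basis is uniformly bounded. After truncation to $[0,1]$, the resulting function $\tilde Z$ satisfies

$$\|\tilde Z-Z\|_\infty\le\iota:=CK^{-s}.$$

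Let $r_1,\dots,r_d$ be the residuals $g(Y_l)-\tilde Z(T_l)$ at the correction visits. With $\hat\theta$ from Section 2.2, give each of the first $m_1$ visits the observable weight

$$W=1_{\mathcal G}\,1(D>1)\,e^{\hat\theta\int\tilde Z}\sum_{k=0}^d\frac{\hat\theta^k}{k!}\,r_1\cdots r_k.$$

For large $m$, the sum differs from one by at most $e^{L\iota}-1\le1/2$. So (W1) holds with $\mathcal E=\mathcal G\cap\{D>1\}$. Condition (W2) holds because $W$ depends only on $\Xi$.

Given $\omega$ and the pilot times, the residuals are independent with mean $\int(Z-\tilde Z)$, which has modulus at most $\iota$. Taylor's theorem gives (W3) with

$$\mu=P(\mathcal G)\,e^{-\int_0^1a},\qquad\varrho=C\Big\{|\hat\theta-\theta|+\frac{(L\iota)^d}{d!}\Big\}.$$

By Stirling's formula,

$$\log\frac{(L\iota)^d}{d!}=-(1-2\alpha)\{1+s(1-\alpha)\}\,m\log m+O(m).$$

Choose $\alpha$ so that $(1-2\alpha)\{1+s(1-\alpha)\}>1+s-\epsilon$. Since $e_{n,m_1}\le Ce_{n,m}$, Lemmas 3 and 4 give the upper bound. ∎

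*Proof of Corollary 1.* By Theorems 1 and 2, the bounds of Theorem 5 also hold for $\mathcal P$, with $\varsigma=1$. If $\gamma<\infty$, then $m\log m=\{\gamma+o(1)\}\log n$ and $e_{n,m}=n^{-2r/(2r+1)+o(1)}$. Comparing $2(\varsigma\pm\epsilon)\gamma$ with $2r/(2r+1)$ for small $\epsilon$ gives both conclusions. If $\gamma=\infty$, the dropout term is $o(1/n)$. ∎

## References

Aue, A., S. Hörmann, and M. Ofner (2026). Inference for sparsely sampled Gauss–Markov processes under outcome-dependent dropout. arXiv:2609.23617.

Beskos, A., O. Papaspiliopoulos, G. O. Roberts, and P. Fearnhead (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *Journal of the Royal Statistical Society, Series B* 68, 333–382.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics* 39, 1012–1041.

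Cai, T. T. and M. Yuan (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *The Annals of Statistics* 39, 2330–2355.

Davezies, L., X. D'Haultfœuille, and L. Laage (2021). Identification and estimation of average marginal effects in fixed effects logit models. arXiv:2105.00879.

Kalogridis, I. and S. Van Aelst (2023). Robust optimal estimation of location from discretely sampled functional data. *Scandinavian Journal of Statistics* 50, 411–451.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Lin, D. Y. and Z. Ying (1994). Semiparametric analysis of the additive risk model. *Biometrika* 81, 61–71.

Liu, Y., W. Tu, Y. Bao, B. Jiang, and L. Kong. Asymmetric estimation for varying-coefficient additive model with functional response in reproducing kernel Hilbert space. *Statistica Sinica*, preprint SS-2022-0206, doi:10.5705/ss.202022.0206.

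Newey, W. K. and J. L. Powell (1987). Asymmetric least squares estimation and testing. *Econometrica* 55, 819–847.

Patilea, V. and M. Saidi (2026). Optimal estimation and goodness-of-fit testing of the mean for sparse longitudinal functional data. arXiv:2609.19889.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *The Annals of Probability* 22, 1679–1706.

Robins, J. M. and A. Rotnitzky (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues*, 297–331. Birkhäuser.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wulfsohn, M. S. and A. A. Tsiatis (1997). A joint model for survival and longitudinal data measured with error. *Biometrics* 53, 330–339.

Zhang, M., M. M. Joffe, and D. S. Small (2011). Causal inference for continuous-time processes when covariates are observed only at discrete times. *The Annals of Statistics* 39, 131–173.
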